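\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\tH}{\widetilde H}
\newcommand{\td}{\widetilde\partial}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Y}{\mathbf Y}
\newcommand{\W}{\mathbf W}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\Go}{\mathring G}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\hs}{\mathrm{hs}}
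\newcommand{\HS}{\mathrm{HS}}
\newcommand{\vep}{\varepsilon}

\title[A tenfold way at the hard edge]{A Tenfold Way at the Hard Edge for Square Sample Covariance Matrices with Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Friesen, L\"owe and Stolz studied the global fluctuations of sample covariance matrices whose data fall into independent classes of size $n^{o(1)}$, with arbitrary shapes and joint laws. We study the smallest eigenvalues in this model, for square isotropic data with bounded moments. The data matrix splits into blocks, each in one of ten symmetry classes determined by the covariances of the entries. If the covariance map has a spectral gap $n^{-o(1)}$, the smallest singular values of inequivalent blocks are asymptotically independent and behave as in the Gaussian ensembles of their classes. For Latin arrays, in which no class meets a row or column twice, nonzero entries have equal variances and correlations are either $\pm1$ or separated from $\pm1$, a gap $n^{-1+\tau}$ with any $\tau>0$ suffices. The exponent $-1$ is optimal.
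\end{abstract}

\maketitle

\section{Introduction}

Let $\W_n=\frac1n\Y_n\Y_n^t$ be the sample covariance matrix of a real data matrix $\Y_n$ with $n$ columns. For independent standardized entries, its spectrum is understood on three levels. The empirical measure converges to the Mar\v{c}enko--Pastur law, traces of polynomials in $\W_n$ have Gaussian fluctuations, and individual eigenvalues obey universal limit laws. If $\Y_n$ is square, the smallest eigenvalue is of particular interest, since it decides whether $\W_n$ can be inverted and how stably. Edelman \cite{Ed}, for Gaussian entries, and Tao and Vu \cite{TV}, for i.i.d.\ entries with enough moments, proved that
\begin{equation}\label{edelman}
\lim_{n\to\infty}\mathbb P\big(n^2\lambda_{\min}(\W_n)>x^2\big)=e^{-x-x^2/2},\qquad x\ge0.
\end{equation}

To find out how much independence such theorems need, Schenker and Schulz-Baldes \cite{SSB} proposed to divide the entries into independent classes, and to assume nothing about the joint law within a class. For sample covariance matrices, Hofmann-Credner and Stolz \cite{HCS} obtained the Mar\v{c}enko--Pastur law in this model. Friesen, L\"owe and Stolz \cite{FLS} treated the second level. For classes of size $n^{o(1)}$ they showed that the higher cumulants of traces vanish in the limit and, if few dependent entries share a row or column, that Chebyshev polynomials still diagonalize the covariance.

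The present paper is concerned with the third level. Here \eqref{edelman} can fail already for classes of size two: $\Y_n$ may be symmetric, or it may be antisymmetric of odd order and hence singular. We prove that, for isotropic data under a spectral gap condition, \emph{dependence affects the limit law of the smallest eigenvalues only through symmetry}. After a deterministic change of bases, $\Y_n$ splits into blocks from ten matrix spaces, and inequivalent blocks behave like independent Gaussian matrices from these spaces. For Latin arrays we find the optimal exponent in the gap condition. We also obtain a link between the second and third levels: if no dependent entries share a row or column, and one of the Chebyshev variances of \cite{FLS} of degree at least two stays below twice its value for independent entries, then \eqref{edelman} holds.

The ten spaces form the tenfold way of Dyson \cite{Dy} and Altland and Zirnbauer \cite{AZ}. In \cite{HCS} one of them is prescribed in advance, whereas here they emerge from the dependence structure. The closest earlier result on our question is due to Che and Lopatto \cite[Section 6]{CL}, who prove universality of the least singular value when correlations decay with the distance between entries. Bulk universality for correlated Hermitian matrices \cite{AEK,EKS} uses a lower bound on the covariance, which excludes repeated entries. We assume no geometry on the set of entries, and their covariance may be degenerate. For independent and for symmetric sign matrices, invertibility goes back to \cite{Ko} and \cite{CTV}, and the limit law in the symmetric case follows from \cite{BEYY}.

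We use the strategy of Bourgade and Huang \cite{BH}, who derive universality from microscopic loop equations, and we cite their uniqueness theorem for three of the ten classes. The main difficulty is that integration by parts produces quartic forms in the eigenvectors which involve the whole dependence structure. We show that these forms retain only the symmetries.

Section \ref{results} contains the precise statements. In Section \ref{facts} we construct the blocks and a Gaussian model with the same symmetries. Sections \ref{local} and \ref{reduction} treat the resolvent, and Section \ref{loops} completes the proof of the main theorem. Its consequences and the optimality of the exponent are proved in Section \ref{consequences}. An appendix contains the combinatorial estimate needed for Latin arrays.

\section{Set-up and main results}\label{results}

Let $\Y_n=(a_n(p,q))_{p,q\in[n]}$ have real centered entries with
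\[
\sup_n\max_{p,q}\E|a_n(p,q)|^k<\infty\quad\text{for every }k.
\]
Suppose that $[n]^2$ is partitioned into \emph{classes}, and that the families of entries belonging to the different classes are independent. Let $\Delta_n$ be the size of the largest class. We always assume:
\begin{itemize}
\item[(A1)] $\Delta_n=O(n^\vep)$ for all $\vep>0$.
\item[(A2)] $\E\Y_n\Y_n^t=\E\Y_n^t\Y_n=rI$, where $r=r(n)\ge cn$ for some $c>0$.
\end{itemize}
We put $X=r^{-1/2}\Y_n$ and $\W_n=XX^t$. The isotropy condition (A2) holds with $r=n$ if the entries have variance one and no class meets a row or column twice. In that case we have the following formula, in which $T_m(2\cos\vartheta)=2\cos m\vartheta$ and $D_{4m}$ is the dihedral group acting on $[2m]$.

\begin{theorem}[{\cite[Theorem 2.3(b)]{FLS}}]\label{fls}
Suppose that the entries have variance one and no class meets a row or column twice. Then, for $m\ge2$,
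\[
\operatorname{Var}\tr T_m(\W_n-2)=\frac1{n^{2m}}\sum_{g\in D_{4m}}\sum_{P,P'}\prod_{l=1}^{2m}\E\big(a_n(P_l)a_n(P'_{g(l)})\big)+o(1).
\]
Here $P$ and $P'$ are cyclic sequences of $2m$ positions in which consecutive positions share a column and a row alternately, starting with a column, and $P$ visits $2m$ distinct classes.
\end{theorem}

We will see that this sum is a trace of a power of the following map $\cS$ on real $N\times N$ matrices, where $N=2n$:
\begin{equation}\label{chiral}
H=\begin{pmatrix}0&X\\X^t&0\end{pmatrix},\qquad \cS[M]=\E(HMH).
\end{equation}
This \emph{covariance map} is self-adjoint for the Hilbert--Schmidt product. Since $\E H^2=I$,
\begin{equation}\label{dirichlet}
\tfrac12\E\|HM\mp MH\|_{\HS}^2=\tr M^t(M\mp\cS[M]).
\end{equation}
Thus the spectrum of $\cS$ lies in $[-1,1]$, and the eigenspace of $1$ is the \emph{symmetry algebra}
\[
\cA=\{A:\ AH=HA\text{ almost surely}\}.
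\]
Let $\gamma_n$ be the smallest positive eigenvalue of $1-\cS$. It is small when there is an approximate symmetry which is not an exact one.

We call $\Y_n$ a \emph{Latin array} if no class meets a row or column twice, every entry has variance one or vanishes identically, and the covariance of any two entries has modulus either $1$ or at most $1-\delta_n$, where $1/\delta_n=O(n^\vep)$ for all $\vep>0$. An example is $a_n(p,q)=\pm\xi_{L(p,q)}$, with deterministic signs, independent standardized $\xi_l$, and any labelling $L$ that satisfies (A1) and repeats no label in a row or column. We consider two gap conditions:
\begin{itemize}
\item[(G1)] $1/\gamma_n=O(n^\vep)$ for all $\vep>0$.
\item[(G2)] $\Y_n$ is a Latin array, and $\gamma_n\ge n^{-1+\tau}$ for some fixed $\tau>0$.
\end{itemize}

The following table lists the ten spaces of square matrices. The values in parentheses apply to matrices of odd order.
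\begin{center}
\begin{tabular}{llccc}
class & matrices & $d$ & $\beta$ & $\alpha$\\ \hline
BDI & real & 1&1&0\\
AIII & complex & 2&2&1\\
CII & quaternionic & 4&4&3\\
D & real antisymmetric & 2&2&0 (2)\\
C & quaternionic anti-Hermitian & 4&2&2\\
CI & complex symmetric & 2&1&1\\
DIII & complex antisymmetric & 4&4&1 (5)\\ \hline
AI & real symmetric & 1&1&\\
A & complex Hermitian & 2&2&\\
AII & quaternionic Hermitian & 4&4&
\end{tabular}
\end{center}
We regard all of them as real linear maps; in classes CI and DIII a matrix $S$ acts by $v\mapsto S\bar v$. The \emph{levels} $\sigma_i$ of such a map are its singular values in the first seven classes, and its eigenvalues in the last three. Here all multiplicities are divided by $d$, and the forced zeros of antisymmetric matrices of odd order are omitted. The Jacobian of the passage to the levels is, respectively,
\begin{equation}\label{jacobian}
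\mathcal J=\prod_i\sigma_i^\alpha\prod_{i<l}|\sigma_i^2-\sigma_l^2|^\beta
\qquad\text{or}\qquad
\mathcal J=\prod_{i<l}|\sigma_i-\sigma_l|^\beta,
\end{equation}
see \cite[Chapters 1 and 3]{Fo}. Take a standard Gaussian element $X'$ of one of the spaces, of real size $n'$ and scaled so that $\E X'X'^t=I$, and multiply its levels by $n'/d$. As $n'\to\infty$, with fixed parity of the order in classes D and DIII, this point process converges. We call the limit the \emph{limit process of the class}. In the first seven cases it is the hard edge limit of a $\beta$-Laguerre ensemble \cite{RR}. In the last three it is the $\mathrm{Sine}_\beta$ process of intensity $1/\pi$.

Let $\cH$ be the space of all matrices of the block form \eqref{chiral} that commute with $\cA$, so that $H\in\cH$ almost surely. Our main result is the following.

\begin{theorem}\label{main}
Assume (A1) and (A2).
\begin{itemize}
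\item[(a)] After deterministic orthogonal changes of the row and column bases, the upper right corners of the elements of $\cH$ are exactly the block diagonal matrices of the following form. For $j=1,\dots,J$ there are $m_j$ blocks, each a copy of $X_j$ or of $X_j^t$, and $X_j$ is an arbitrary element of one of the ten spaces $\cH_j$, of real size $n_j$. Moreover, $\sum_jm_j=O(\Delta_n)$ and $\max_jn/n_j=O(n^\vep)$ for all $\vep>0$.
\item[(b)] Suppose in addition that (G1) or (G2) holds. For each $n$ select a fixed number of distinct indices $j$, whose classes, and parities in classes D and DIII, do not depend on $n$. Then the levels of the corresponding blocks $X_j$ of $X$, multiplied by $k_j:=n_j/d_j$, converge jointly in distribution, in the vague topology, to independent limit processes of their classes.
\end{itemize}
\end{theorem}

If $\Delta_n$ is bounded, then so is the number of blocks, and the theorem describes every subsequential limit of the smallest eigenvalues of $\W_n$.

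\begin{cor}\label{corollary}
Assume (A1) and (A2).
\begin{itemize}
\item[(a)] Let $\Delta_n$ be bounded and let (G1) or (G2) hold. With probability tending to one, the corank of $\Y_n$ equals the number of blocks of class D and odd order, plus twice the number of blocks of class DIII and odd order.
\item[(b)] Let $\Y_n$ be a Latin array. Suppose that the nonzero entries which form singleton classes include the edges of a $D$-regular bipartite graph on the rows and columns, with $D\ge n^\tau$ and second largest eigenvalue at most $(1-c)D$, for fixed $\tau,c>0$. Then \eqref{edelman} holds.
\item[(c)] In the situation of Theorem \ref{fls}, suppose that for some $m\ge2$
\[
\limsup_{n\to\infty}\operatorname{Var}\tr T_m(\W_n-2)<4m.
\]
Then \eqref{edelman} holds.
\end{itemize}
\end{cor}

The variance in (c) tends to $2m$ for independent entries. For symmetric sign matrices it tends to $4m$ and \eqref{edelman} fails, so the constant is optimal. The same is true of the exponent in (G2).

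\begin{prop}\label{sharp}
For each $\tau\in(0,1)$ there are Latin arrays, for odd $n$, with $\Delta_n=2$, $\cA=\R I$ and $\gamma_n\sim2n^{-1-\tau}$, such that $n^2\lambda_{\min}(\W_n)\to0$ in probability.
\end{prop}

\begin{remark}
Complex data are covered under (G1), since a complex matrix is a real matrix of twice the size with classes four times as large. We do not know whether $\gamma_n\ge n^{-1+\tau}$ suffices for arrays that are not Latin, and we do not describe the crossover at $\gamma_n\asymp n^{-1}$.
\end{remark}

\section{Some facts about symmetries and covariances}\label{facts}

We write $\xi\prec\zeta$ if $\mathbb P(|\xi|>N^\vep\zeta)\le N^{-D}$ for all $\vep,D>0$ and large $N$, uniformly in all indices. The notation is also used for deterministic quantities. All functions of resolvents below are bounded by a power of $N$, so such estimates pass to expectations. Under (G2) we may assume $\tau\le1/2$, and under (G1) we put $\tau=1/2$.

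Let $\langle M\rangle=N^{-1}\tr M$ and $\{M,C\}=MC+CM$. For a matrix or tensor, $|M|_p$ denotes the $\ell^p$ norm of the entries. Let $\|M\|_\square$ be the largest absolute row or column sum, and $\|M\|_\hs=\langle M^*M\rangle^{1/2}$. Then $\|M\|_\hs\le\|M\|\le\|M\|_\square$.

Write $H=\sum_cZ_c$, where $Z_c$ contains the entries of the class $c$. Put $\Gamma=\operatorname{diag}(I,-I)$, $\cK=\Gamma\cA$ and $\cB=\cA\oplus\cK$. The elements of $\cK$ anticommute with $H$, and $\cB$ is an algebra closed under transposition. Since $\cS[\Gamma M]=-\Gamma\cS[M]$, the spectrum of $\cS$ is symmetric, and $1+\cS$ has kernel $\cK$ and smallest positive eigenvalue $\gamma_n$. As the $Z_c$ are independent and centered, each of them commutes with $\cA$ and anticommutes with $\cK$. Finally, our assumptions give
\begin{equation}\label{summable}
\sum_{c,d}|\E H_{ab}H_{cd}|\prec N^{-1}.
\end{equation}

\begin{lemma}\label{smoothing}
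The matrices $B^{ab}=N\cS[e_be_a^t]$ satisfy $\|B^{ab}\|_\square\prec1$ and $\cS[M]_{ab}=\langle B^{ab}M\rangle$. Moreover, $\|\cS^2[M]\|_\square\prec\|M\|_\hs$. In particular $\|B\|_\square\prec\|B\|_\hs$ for $B\in\cB$. Also, $\dim\cB=O(\Delta_n)$.
\end{lemma}

\begin{proof}
The first claims follow from \eqref{summable} and the definition of $\cS$. They give $|\cS[M]|_\infty\prec\|M\|_\hs$, while \eqref{summable} gives $\|\cS[M]\|_\square\prec|M|_\infty$. On $\cB$ we have $\cS^2=1$. Hence also $\dim\cB\le\Tr\cS^2=\sum_{a,b,c,d}|\E H_{ab}H_{cd}|^2=O(\Delta_n)$.
\end{proof}

The next argument amounts to Wall's classification of real graded division algebras \cite{Wa}.

\begin{proof}[Proof of Theorem \ref{main}(a)]
Conjugation by $\Gamma$ splits $\cA$ into an even part $\cA_0$ and an odd part. Write $I=\sum p_k$ with mutually orthogonal minimal projections $p_k\in\cA_0$. There are at most $\dim\cB$ of them, and $1=\|p_k\|\prec\langle p_k\rangle^{1/2}$ by Lemma \ref{smoothing}. Since $\tr\Gamma p_k=\E\tr\Gamma p_kH^2=0$, each $p_k$ cuts out a square block of $X$.

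Let $A\in p_k\cA p_l$ be even or odd. By minimality, $A^tA$ and $AA^t$ are multiples of $p_l$ and $p_k$, so $A$ is a multiple of an isometry between their ranges. Call $p_k,p_l$ equivalent if $p_k\cA p_l\ne0$. These isometries show that an element of $\cH$ is determined by its restrictions to one representative $p$ of each equivalence class. The restrictions are arbitrary, subject to commuting with $p\cA p$. An even isometry copies a block, and an odd one transposes it.

By the theorem of Frobenius, $\mathbb F=p\cA_0p$ is $\R$, $\C$ or $\mathbb H$. If $p\cA p$ has no odd part, the block is an arbitrary $\mathbb F$-linear map, which gives BDI, AIII and CII. Otherwise the odd part is $\mathsf J\mathbb F$ with $\mathsf J$ orthogonal, and conjugation by $\mathsf J$ is an automorphism of $\mathbb F$. All automorphisms of $\mathbb H$ are inner. So, after multiplying $\mathsf J$ by a unit of $\mathbb F$, either $\mathsf J$ is $\mathbb F$-linear, or $\mathbb F=\C$ and $\mathsf J$ is antilinear. In the complex linear case we normalize $\mathsf J^2=1$. In the other cases $\mathsf J^2$ commutes with $\mathbb F$ and $\mathsf J$, so it equals $\pm1$. Identify the row and column spaces by $\mathsf J$. Commuting with $\mathsf J$ then means $X_j^t=\pm X_j$, with the sign of $\mathsf J^2$. This gives AI and D for $\R$; A, CI and DIII for $\C$; and AII and C for $\mathbb H$.
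\end{proof}

Let $H^0\in\cH$ have independent standard Gaussian blocks $X^0_j\in\cH_j$, scaled so that $\E(H^0)^2=I$. Let $\cS^0$ be its covariance map. Then $\cS^0=\cS$ on $\cB$. The law of $H^0$ is invariant under conjugation by the group $\mathcal G$ of orthogonal matrices that commute with $\cB$. We will use that a unital real matrix algebra closed under transposition is spanned by its orthogonal elements. Indeed, symmetric elements are combinations of reflections, and antisymmetric ones are derivatives of rotations.

\begin{lemma}\label{gauss}
The matrix $H^0$ satisfies \eqref{summable}, and $\|\cS^0[M]\|_\hs\prec N^{-1}\|M\|_\hs$ for $M\perp\cB$.
\end{lemma}

\begin{proof}
The orthogonal elements of $\cA\cup\cK$ form a compact group. Let $dU$ be its Haar measure, and put $\epsilon(U)=1$ on $\cA$ and $\epsilon(U)=-1$ on $\cK$. The orthogonal projection onto $\cH$ is $M\mapsto\frac12\int\epsilon(U)U(M+M^t)U^t\,dU$. Now $H^0$ is $N^{-1/2}D$ times a standard Gaussian vector of $\cH$, where $D$ is a central element of $\cB$ that is scalar on each family of blocks. We have $\|D\|\prec1$, since $\dim\cH_j\ge cn_j^2$. Therefore
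\[
\E H^0_{ab}H^0_{cd}=\frac1{2N}\int\epsilon(U)\big((DU)_{ac}(DU)_{bd}+(DU)_{ad}(DU)_{bc}\big)\,dU.
\]
As $\|DU\|_\square\prec1$, this gives \eqref{summable}. For $M\perp\cB$ the second term does not contribute to $\cS^0[M]$, and the first contributes $\frac1{2N}\int\epsilon(U)DUM^tDU\,dU$.
\end{proof}

Let $\tH$ be an independent copy of $H$. We write $\tE$ for the expectation over $\tH$ and $\td$ for the derivative in the direction $\tH$. For a deterministic linear map $L$ on matrices and a smooth matrix-valued function $\mathsf F$ of $H$, put
\begin{align*}
\cR(L,\mathsf F)&=\tr\big(L(H)\mathsf F\big)-\tE\tr\big(L(\tH)\,\td\mathsf F\big),\\
w(L)&=N^{-1/2}\sum_c\sum_{u,v}\|L(Z_c)_{uv}\|_{L^2}.
\end{align*}
The following is a version of the cumulant expansion of \cite{KKP}.

\begin{lemma}\label{ibp}
For every fixed $K\ge1$,
\[
\E\cR(L,\mathsf F)\prec w(L)\sum_{k=2}^{K+1}N^{-(k-1)/2}\mathsf M_k.
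\]
Here $\mathsf M_k=\max\E|\partial^k\mathsf F_{uv}|$ for $k\le K$, and
\[
\mathsf M_{K+1}=\max\Big\|\sup_{0\le t\le1}|\partial^{K+1}\mathsf F_{uv}(H-tZ_c)|\Big\|_{L^4}.
\]
The maxima run over $u,v,c$ and all partial derivatives of the given order in the entries of $X$.
\end{lemma}

\begin{proof}
Fix $c,u,v$ and condition on the other classes. Let $\zeta=L(Z_c)_{uv}$, and regard $f=\mathsf F_{vu}$ as a function of the entries $\xi_i$ of $X$ in $c$. If $f$ is a polynomial of degree at most $K$, the moment-cumulant formula gives
\[
\E\zeta f=\sum_{k=1}^K\frac1{k!}\sum_{i_1,\dots,i_k}\mathrm C_{k+1}(\zeta,\xi_{i_1},\dots,\xi_{i_k})\,\E\partial_{i_1}\cdots\partial_{i_k}f.
\]
By H\"older's inequality the cumulants are $\prec\|\zeta\|_{L^2}N^{-k/2}$, and there are at most $\Delta_n^k$ of them. For general $f$ apply this to the Taylor polynomial at $\xi=0$. The Taylor remainder contributes $\prec\|\zeta\|_{L^2}N^{-(K+1)/2}\mathsf M_{K+1}$ to the expectation of either side. Now sum over $c,u,v$. The terms with $k=1$ add up to $\E\tE\tr(L(\tH)\td\mathsf F)$.
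\end{proof}

\section{The resolvent: a local law}\label{local}

Let $G(z)=(H-z)^{-1}$ and $G^0(z)=(H^0-z)^{-1}$. Unless stated otherwise, $z=i\eta$ with $\eta>0$. Let $m=i\rho$, $0<\rho<1$, solve $1+zm+m^2=0$, and put $\Go=G-m$. Then $z+m=m\rho^{-2}$ and $\rho^{-2}\ge1+\eta$. For a real matrix $B$ with $\|B\|_\square\prec1$ define
\begin{equation}\label{defC}
\begin{gathered}
C=(\rho^{-2}+\cS)^{-1}[B],\qquad L_B(M)=\frac1{2N}\{M,C\},\\
t_{uv,u'v'}=\E\big(L_B(H)_{uv}H_{u'v'}\big).
\end{gathered}
\end{equation}
Let $C_1$ be the component of $C$ orthogonal to $\cK$. The matrix $C$ can be large, but the next lemma shows that $L_B$ is not.

\begin{lemma}\label{weights}
Suppose that (G1) holds or that $\Y_n$ is a Latin array. Then
\[
\|C\|_\square\prec1+\eta^{-1},\qquad\|C_1\|_\square\prec\gamma_n^{-1},\qquad w(L_B)\prec1,\qquad|t|_1\prec1.
\]
If one of the pairs $(u,v)$, $(u',v')$ is restricted to $N$ values, the corresponding part of $|t|_1$ is $\prec N^{-1}(1+\eta^{-1})$.
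\end{lemma}

\begin{proof}
Since $C=\rho^2B-\rho^4\cS[B]+\rho^4\cS^2[C]$, Lemma \ref{smoothing} gives $\|C\|_\square\prec1+\|C\|_\hs\prec1+\eta^{-1}$. Subtracting from $B$ its projection onto $\cK$, we obtain the bound on $C_1$ in the same way. Next, $\{Z_c,C\}=\{Z_c,C_1\}$, so $w(L_B)\prec\|C_1\|_\square$. This settles the third bound under (G1). For Latin arrays it is proved in the appendix. By the Cauchy--Schwarz inequality, $|t|_1\prec w(L_B)$. Finally, if one pair is fixed, the sum of $|t|$ over the other is $\prec N^{-2}\|C\|_\square$ by \eqref{summable}.
\end{proof}

Fix $a,b$, take $B=B^{ab}$, and put $L_{ab}(M)=mL_B(M)-m\,e_be_a^tM$. Then $w(L_{ab})\prec1$. Using $HG=1+zG$ and expanding in $\Go$, we find
\begin{align*}
HG+\cS[G]G&=-m^{-1}\Go+m\cS[\Go]+\cS[\Go]\Go,\\
\cR(L_B,G)&=m\langle B\Go\rangle+\tE\tr\big(L_B(\tH)\Go\tH\Go\big).
\end{align*}
As $\langle B\Go\rangle=\cS[\Go]_{ab}$, it follows that
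\begin{equation}\label{basic}
\cR(L_{ab},G)=\Go_{ab}+Q_{ab},\qquad Q_{ab}=\tE\tr\big(L_{ab}(\tH)\Go\tH\Go\big).
\end{equation}
The coefficients of the quadratic form $Q_{ab}$ have absolute sum $\prec1$. We will also need
\begin{equation}\label{Xi}
\begin{split}
\Xi_{ef}&:=\tE\tr\big(L_{ab}(\tH)G\big)(G\tH G)_{ef}\\
&=m\sum t_{uv,u'v'}G_{vu}G_{eu'}G_{v'f}-m\sum_{x,u,v}\E(H_{ax}H_{uv})G_{xb}G_{eu}G_{vf}.
\end{split}
\end{equation}

\begin{prop}\label{locallaw}
Suppose that (G1) holds or that $\Y_n$ is a Latin array. Let $0<\vep\le1/3$ and $\lambda=N^{-\vep/6}$. For $N^{-1+\vep}\le\eta\le N$ we have $|\Go|_\infty\prec\lambda$. Moreover, $x^t(G^0-m)y\prec\lambda$ for deterministic unit vectors $x,y$.
\end{prop}

\begin{proof}
We use a recursive moment estimate, as in \cite{HKR,LS}. Suppose that $|\Go|_\infty\le\lambda$. In the first sum of \eqref{Xi}, the terms containing a diagonal entry of $G$ have total weight $\prec N^{-\vep}$ by Lemma \ref{weights}. The others contribute $\prec\lambda^3$. The second sum is
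\[
\prec\frac1N\sum_x|G_{xb}|\le\Big(\frac{\im G_{bb}}{N\eta}\Big)^{1/2}\prec\lambda^3.
\]
Hence $\Xi_{ef}\prec\lambda^3$. The same holds with $(G\tH G)_{ef}$ replaced by its conjugate.

Fix an even integer $\nu$ with $N^{2/\nu}\le\lambda^{-1/5}$. Let $\chi=\chi_0(|\Go|_\nu/\lambda)$, where $\chi_0$ is smooth, equals $1$ on $[0,1/2]$ and vanishes on $[1,\infty)$. By H\"older's inequality, the $k$th differential of $\chi$ as a function of $G$ is $O(\lambda^{-6k/5})$ with respect to $|\cdot|_\infty$. Put
\[
\Omega=\chi\,(\Go_{ab}+Q_{ab}),\qquad\Theta=\chi\,\Omega^{p-1}\overline\Omega^{\,p}.
\]
The first differential of $\Omega$ is $\prec\lambda^{-1/5}$. By \eqref{basic},
\[
|\Omega|^{2p}=\cR(L_{ab},G\Theta)+\tE\tr\big(L_{ab}(\tH)G\big)\td\Theta.
\]
By the bound on $\Xi$, the last term is $\prec\lambda^{9/5}|\Omega|^{2p-1}+\lambda^{14/5}|\Omega|^{2p-2}$. To the first term we apply Lemma \ref{ibp} with $K=2p$. We have the deterministic bounds $|\Omega|\le1$ and
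\[
\partial^k(G_{uv}\Theta)\prec\lambda^{-6k/5}\sum_{l=0}^{k\wedge(2p-1)}|\Omega|^{2p-1-l}.
\]
For $k\ge2$ we also have $N^{-(k-1)/2}\le N^{-(k+1)/6}\le\lambda^{3(k+1)}$. Altogether,
\[
\E|\Omega|^{2p}\prec\sum_{l=1}^{2p}\lambda^{7l/5}\,\E|\Omega|^{2p-l}.
\]
Since $p$ is arbitrary, H\"older's and Markov's inequalities give $\Omega\prec\lambda^{7/5}$.

Consequently, outside an event of probability $O(N^{-D})$ for any $D$, the following holds at every point of a grid of mesh $N^{-5}$ in $\eta$. If $|\Go|_\nu\le\lambda/2$, then $|\Go|_\infty\le\lambda^{13/10}$, and hence $|\Go|_\nu\le\lambda/4$. The premise is true at $\eta=N$. Since $\|\partial_\eta\Go\|\le2N^2$, it propagates down the grid. This proves the first claim.

For the second, decompose $\cB x+\cB y$ and its orthogonal complement into mutually orthogonal irreducible $\cB$-modules. Each has dimension at most $\dim\cB\prec1$. Choose in each an orthonormal basis of eigenvectors of $\Gamma$. The projections onto these modules commute with $\cB$. So the parts of $H^0$ that belong to different unordered pairs of modules are independent, and in this basis $H^0$ has classes of size $\prec1$. Its entries have $L^p$ norms $\prec N^{-1/2}$, which is all that was used about moments, and it satisfies (G1) by Lemma \ref{gauss}. Thus the first claim applies to it. As $x$ and $y$ have $\prec1$ nonzero coordinates in this basis, the second claim follows.
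\end{proof}

We call $M$ \emph{microscopic} if $M=qG(z)$ or $M=N^{-1}qG(z)^2$, where $q\in\cA$ is an orthogonal projection, $z\in\C\setminus\R$, and $N|z|+|N\im z|^{-1}\prec1$.

\begin{lemma}\label{micro}
Under the assumptions of Proposition \ref{locallaw}, let $M$ be microscopic and $\eta=N^{-1+\vep}$. Then $|M|_\infty\prec1$, and
\[
M=c\,q+qf(H)+M',
\]
where $|c|\le1$, the function $f\prec N$ is supported in $[-\eta,\eta]$, and $|M'|_\infty\prec N^{-\vep/12}$.
\end{lemma}

\begin{proof}
As $\|q\|_\square\prec1$, we may take $q=I$. Let $\eta_1=N^{-1+\vep/2}$. Both $G(z)-G(i\eta_1)$ and $N^{-1}G(z)^2$ have the form $g(H)$, where $g\prec N$ and
\[
|g(x)|\le C\,\frac{\eta_1}\eta\cdot\frac\eta{x^2+\eta^2}\qquad\text{for }|x|>\eta.
\]
Put $f=g\mathbf 1_{[-\eta,\eta]}$. The entries of $(g-f)(H)$ are at most $C(\eta_1/\eta)\max_a\im G_{aa}(i\eta)$. Proposition \ref{locallaw}, at $\eta$ and at $\eta_1$, now gives the decomposition. In the same way $|f(H)|_\infty\prec N^\vep$. Since $\vep$ is arbitrary, $|M|_\infty\prec1$.
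\end{proof}

Since $|Z_c|_1\prec N^{-1/2}$, the resolvent identity shows that a bound $|G|_\infty\prec1$ remains valid for $H-tZ_c$, uniformly in $t\in[0,1]$. This controls the remainder in all further applications of Lemma \ref{ibp}, where we take $K=1$.

\section{The resolvent: reduction to the Gaussian model}\label{reduction}

In this section and the next we assume (G1) or (G2). Put
\[
\mathsf K_{abcd}=\E H_{ab}H_{cd}-\E H^0_{ab}H^0_{cd},
\]
so that $\sum_{c,d}|\mathsf K_{abcd}|\prec N^{-1}$ and $|\mathsf K|_1\prec N$. In general $\mathsf K$ is as large as the covariances themselves. It is nevertheless almost orthogonal to invariant tensors. Let $\ell=N^{1/2}$ under (G1) and $\ell=1$ under (G2). In both cases
\begin{equation}\label{ell}
\frac\ell{N\gamma_n}\prec N^{-\tau}.
\end{equation}

\begin{lemma}\label{invariant}
Let $\mathcal I\subset[N]$ have bounded size. Let $\Lambda$ be a trilinear form on $\R^N$ which is $\prec1$ on unit vectors and is invariant under all $U\in\mathcal G$ that fix $e_i$ for $i\in\mathcal I$. Then for every $a$,
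\[
\sum_{b,c,d}\mathsf K_{abcd}\Lambda_{bcd}\prec\ell/N.
\]
\end{lemma}

\begin{proof}
We may assume that $\Lambda$ is real. Let $\cV=\sum_{i\in\mathcal I}\cB e_i$, and let $\Pi$ be the projection onto $\cV$. Then $\dim\cV\prec1$, and $\Pi$ commutes with $\cB$.

Unit vectors $x\in\cV$ satisfy $|x|_1\prec\ell$. This is trivial under (G1). For a Latin array, take a class $c$ with a nonzero entry in row $i$ of $H$. Then $r\E Z_c^2$ is a coordinate projection of rank at most $2\Delta_n$ that fixes $e_i$ and commutes with $\cB$. So $\cB e_i$ is supported on at most $2\Delta_n$ coordinates.

Invariance under $2\Pi-I$ shows that $\Lambda$ vanishes if an odd number of its arguments lie in $\cV^\perp$ and the others in $\cV$. Now fix one argument at a unit vector of $\cV$ and restrict the other two to $\cV^\perp$. The resulting operator on $\cV^\perp$ commutes with all orthogonal elements of the commutant of $\cB|_{\cV^\perp}$. By the double commutant theorem it equals $B(I-\Pi)$ with $B\in\cB$. Lemma \ref{smoothing} gives
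\[
\|B\|_\square\prec\|B\|_\hs\prec1+\|B\|_\square(\dim\cV/N)^{1/2},
\]
so $\|B\|_\square\prec1$. Expanding in an orthonormal basis of $\cV$, we see that $\Lambda_{bcd}$ is a combination of $\prec1$ terms, with coefficients $\prec1$, of the types
\[
B_{bc}x_d,\qquad B_{bd}x_c,\qquad x_bB_{cd},\qquad x_bx'_cx''_d,
\]
where $x,x',x''$ are unit vectors in $\cV$. The first two types contribute $((\cS-\cS^0)[B]x)_a=0$. The last two contribute $\prec|x|_1/N$.
\end{proof}

For a polynomial $P$ in the entries of $\Go$, let $|P|_1$ be the absolute sum of its coefficients. We call it the norm of $P$.

\begin{prop}\label{moments}
Let $z=i\eta$ with $\eta=N^{-1+\vep}$, $0<\vep\le1/3$. For polynomials $P$ of bounded degree,
\[
\E P(G-m)-\E P(G^0-m)\prec N^{-\tau}|P|_1.
\]
\end{prop}

The point is that the exponent does not depend on $\vep$. The proof is an iterated expansion of resolvent monomials, a technique used for independent entries in \cite{SX}.

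\begin{proof}
For a monomial $P$ of bounded degree and $B$ as in \eqref{defC}, consider
\begin{equation}\label{relations}
\cR(L_{ab},GP)\qquad\text{and}\qquad\cR(L_B,Ge_be_a^tG\,P).
\end{equation}
Since $HG=1+zG$, these are polynomials in $\Go$. We write $\E^0$ for the expectation of a polynomial evaluated at $G^0-m$. Its coefficients are still computed from the covariances of $H$.

\emph{Step 1: both polynomials have expectation $\prec N^{-\tau}$ under $\E$ and under $\E^0$.} For $\E$ this follows from Lemmas \ref{ibp} and \ref{weights}. For $\E^0$ we first consider
\[
\mathcal E_{ab}(P)=(1+zG)_{ab}P-\tE\,\td\big((\tH G)_{ab}P\big).
\]
If $\tH$ were a copy of $H^0$, Gaussian integration by parts would give $\E^0\mathcal E_{ab}(P)=0$. Hence $\E^0\mathcal E_{ab}(P)$ is a sum of boundedly many terms $\sum_{x,u,v}\mathsf K_{axuv}\Lambda_{xuv}$, where
\[
\Lambda_{xuv}=\E^0(G_{xu}G_{vb}P)\qquad\text{or}\qquad\Lambda_{xuv}=\E^0(G_{xb}G_{eu}G_{vf}P'),
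\]
with $P=\Go_{ef}P'$ in the second case. Let $\mathcal I$ consist of $b$ and the indices in $P$. By Proposition \ref{locallaw} and the invariance of $H^0$, Lemma \ref{invariant} applies. Thus $\E^0\mathcal E_{ab}(P)\prec\ell/N$.

Elements of $\cK$ anticommute with both $H^0$ and $\tH$. So in \eqref{relations} we may replace $C$ by $C_1$. The two expressions then become
\begin{gather*}
-m\mathcal E_{ab}(P)+\frac m{2N}\sum_{x,y}(C_1+C_1^t)_{xy}\,\mathcal E_{xy}(P),\\
\frac1{2N}\sum_{x,y}(C_1)_{xy}\big(\mathcal E_{xa}(G_{yb}P)+\mathcal E_{yb}(G_{xa}P)\big).
\end{gather*}
As $N^{-1}|C_1|_1\prec\gamma_n^{-1}$, the claim follows from \eqref{ell}.

\emph{Step 2: raising the degree.} Fix $k\ge1$. Call a polynomial \emph{negligible} if it is the sum of a form of degree $k+1$ and norm $\prec1$, and a polynomial of norm $\prec N^{-\vep}$ whose terms have degrees between $k-3$ and $k+1$. We claim that every monomial $\Go_{ab}P$ of degree $k$ is a negligible polynomial plus a bounded linear combination of expressions \eqref{relations}.

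By \eqref{basic},
\[
\cR(L_{ab},GP)=\Go_{ab}P+Q_{ab}P+\sum_{P=\Go_{ef}P'}\Xi_{ef}P',
\]
where the sum runs over the factors of $P$. The term $Q_{ab}P$ is negligible. Insert $G=m+\Go$ in \eqref{Xi}. By the last statement of Lemma \ref{weights}, the first sum makes a negligible contribution. In the second sum the cubic terms are negligible. So are the terms with $\delta_{xb}$ or $\delta_{eu}\delta_{vf}$, which have norm $\prec N^{-1}$. There remain, for each factor, two terms
\begin{equation}\label{ladder}
-\frac{m^2}N(\Go B\Go)_{bf}P',\qquad B=N\cS[e_ae_e^t],\quad\deg P'=k-2,
\end{equation}
the second being obtained by exchanging $e$ and $f$.

To remove these, note that $G\{H,C\}G=\{C,G\}+2zGCG$ and
\[
\tE\,\tH\{\tH,C\}=\tE\,\{\tH,C\}\tH=C+\cS[C].
\]
Since $(z+m)C+m\cS[C]=mB$, we obtain
\begin{align*}
\cR(L_B,Ge_fe_b^tG\,P')={}&\frac mN(GBG)_{bf}P'+\frac1{2N}\{C,G\}_{bf}P'\\
&+\tE\big(G\big[\tH\Go L_B(\tH)+L_B(\tH)\Go\tH\big]G\big)_{bf}P'\\
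&-\tE\big(GL_B(\tH)G\big)_{bf}\,\td P'.
\end{align*}
Replacing $G$ by $\Go$ in the first term changes it by a polynomial of norm $\prec N^{-1}$. The second term has norm $\prec N^{-\vep}$. The last two lines are contractions with the tensor $t$. Replacing all factors $G$ in them by $\Go$ gives forms of degree $k+1$ and norm $\prec1$. Replacing any factor $G$ by $m$ fixes an index of $t$, which gives norm $\prec N^{-\vep}$ by Lemma \ref{weights}. So $-m$ times the displayed expression equals \eqref{ladder} up to a negligible polynomial. This proves the claim.

\emph{Step 3: iteration.} Let $\mathsf d_k$ be the maximum of $|\E P-\E^0P|$ over the monomials of degree $k$, and $\mathsf d_k=0$ for $k\le0$. With $\lambda=N^{-\vep/6}$, the first two steps give
\[
\mathsf d_k\prec N^{-\tau}+\mathsf d_{k+1}+\lambda^6\max_{k-3\le j\le k+1}\mathsf d_j.
\]
Proposition \ref{locallaw} gives $\mathsf d_k\prec\lambda^k$. By induction on $s$, we get $\mathsf d_k\prec N^{-\tau}+\lambda^{k+s}$ for all fixed $k$ and $s$. Take $s\ge6/\vep$.
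\end{proof}

We can now pass to the scale of individual eigenvalues, by positivity.

\begin{cor}\label{replace}
There is $c>0$ such that, for microscopic $M_1,M_2$, the random variables
\[
\frac1N\tE\tr(\tH M_1\tH M_2)\qquad\text{and}\qquad\frac1N\tE\tr(\tH M_1)\tr(\tH M_2)
\]
change by $O(N^{-c})$ in $L^2$ when $\tH$ is replaced by an independent copy of $H^0$.
\end{cor}

\begin{proof}
Each change is $N^{-1}$ times a contraction of $\mathsf K$ with $M_1\otimes M_2$. Decompose $M_1$ and $M_2$ by Lemma \ref{micro} with $\vep=\tau/12$. All three parts have entries $\prec1$. Terms containing a part $M'$ are $\prec N^{-\vep/12}$, because $|\mathsf K|_1\prec N$. Terms containing a part $cq$ vanish for the first expression, since $\cS[q]=\cS^0[q]$. For the second they are $\prec N^{-2}|q|_1\prec N^{-1}$.

It remains to treat two parts of the form $qf(H)$. They act on the range of $\Pi=\mathbf 1_{[-\eta,\eta]}(H)$. With $V=\im G(i\eta)$ we have $\Pi\le2\eta V$. Hence $\|qf(H)\|_\HS^2\prec N^2\tr\Pi\prec N^3\eta$. By the Cauchy--Schwarz inequality, the squared modulus of the remaining term is
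\begin{equation}\label{positive}
\prec N^{-2}(N^3\eta)^2\,|\Pi^{\otimes4}\mathsf K|_2^2\le16\,(N\eta)^6\,\mathsf Q,
\end{equation}
where
\[
\mathsf Q=N^{-2}\sum\mathsf K_{abcd}\mathsf K_{a'b'c'd'}V_{aa'}V_{bb'}V_{cc'}V_{dd'}.
\]
Since $V=(G+\Gamma G\Gamma)/2i$ at $z=i\eta$, this is a polynomial of norm $\prec1$. To estimate $\E^0\mathsf Q$, fix $a,a',b',c',d'$ and apply Lemma \ref{invariant} to the sum over $b,c,d$. This gives $\E^0\mathsf Q\prec\ell/N$. By Proposition \ref{moments}, $\E\mathsf Q\prec N^{-\tau}$. So \eqref{positive} has expectation $\prec N^{-\tau/2}$.
\end{proof}

\section{Loop equations and the ten limit processes}\label{loops}

Let $p_j$ be the projection representing the block $X_j$. In the first seven classes put $q_j=p_j$. In the last three put $q_j=(p_j+\mathsf J)/2$, with $\mathsf J$ as in Section \ref{facts}, so that $H$ acts as $X_j$ on the range of $q_j$. Define
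\[
s_j(w)=\frac{\tr q_jG(w/k_j)}{\tr q_j},\qquad w\in\C\setminus\R.
\]
Let $x_i=k_j\sigma_i$ be the rescaled levels of $X_j$. In the last three classes, $s_j(w)=\sum_i(x_i-w)^{-1}$. In the first seven we use the variables $y_i=x_i^2$, and
\[
s_j(i\sqrt t)=iR(t),\qquad R(t)=\sum_i\frac{\sqrt t}{y_i+t},\qquad t>0,
\]
up to a deterministic term $i/(2\sqrt t)$ if there is a forced zero. Call $F$ \emph{admissible} if it is a fixed smooth function of finitely many values $s_l(w_l)$ of the selected blocks, and each of its derivatives grows at most polynomially. Below, $\partial_i$ is the derivative in the variable $x_i$ or $y_i$ of block $j$.

\begin{prop}\label{loop}
Let $F$ be admissible. If block $j$ is in one of the last three classes, then for fixed $w\in\C\setminus\R$,
\begin{equation}\label{loopsine}
\E\Big[\Big(1+s_j(w)^2+\frac{2-\beta}\beta s_j'(w)\Big)F-\frac2\beta\sum_i\frac{\partial_iF}{x_i-w}\Big]\to0.
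\end{equation}
In the other seven classes, for $h(y)=y/(y+t)$ with fixed $t>0$,
\begin{equation}\label{loophard}
\E\Big[\Big(\mathcal T(h)-\frac\beta2h(\infty)\Big)F+\sum_ih(y_i)\partial_iF\Big]\to0,
\end{equation}
where
\[
\mathcal T(h)=\sum_i\Big(h'(y_i)+\frac{\alpha-1}2\,\frac{h(y_i)}{y_i}\Big)+\beta\sum_{i<l}\frac{h(y_i)-h(y_l)}{y_i-y_l}
\]
and quotients are extended by continuity. The same statements hold for $H^0$.
\end{prop}

\begin{proof}
Write $q=q_j$, $k=k_j$, $z=w/k$ and $L(M)=qM/\tr q$. Then $w(L)\prec1$. By Lemmas \ref{ibp} and \ref{micro},
\[
\E(1+zs_j(w))F=\E\,\tE\tr\big(L(\tH)\,\td(G(z)F)\big)+o(1).
\]
The right side is a combination of the expressions of Corollary \ref{replace}, with random coefficients $\prec1$. So we may take $\tH$ to be a copy of $H^0$. For $H^0$ itself the resulting identity is exact.

On $\cH$, the functional $M\mapsto\tr(L(M)G)$ is the differential of $\phi=\tr(q\log(H-z))/\tr q$, which depends only on $X_j$. Up to a constant, $\phi=\frac1k\sum\log(x_i-w)$ in the last three classes, and $\phi=\frac1{2k}\sum\log(x_i^2-w^2)$ in the others. Give $\cH_j$ the Euclidean norm $(\sum\sigma_i^2)^{1/2}$. The coordinates of $X_j^0$ then have variance $v=k/\dim\cH_j$, and they are independent of the other blocks. Hence
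\[
\E F=v\,\E\operatorname{div}_{\cH_j}(F\nabla\phi)+o(1)
=vk^2\,\E\sum_i\mathcal J^{-1}\partial_{x_i}\big(\mathcal JF\,\partial_{x_i}\phi\big)+o(1).
\]
The second equality is the formula for the radial part of the Laplacian \cite[Chapter II, \S3]{He}, with $\mathcal J$ from \eqref{jacobian}. It holds for regular matrices, and by continuity for all. Counting dimensions gives $vk=2/\beta+O(1/k)$ in the last three classes and $vk=1/\beta+O(1/k)$ in the others. The errors $O(1/k)$ multiply quantities $\prec1$. Carrying out the differentiation gives \eqref{loopsine}. With $w=i\sqrt t$ and $y_i=x_i^2$ it gives \eqref{loophard}.
\end{proof}

For \eqref{loopsine} we use the following uniqueness theorem. A Nevanlinna function is called \emph{particle-generated} if the measure in its integral representation is a locally finite sum of Dirac masses.

\begin{theorem}[{\cite[Theorem 1.5]{BH}}]\label{bh}
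Let $\beta>0$ be rational. Let $s$ be a random particle-generated Nevanlinna function whose values have finite moments of all orders. Suppose that for all $p\ge1$ and $w_1,\dots,w_p\in\C\setminus\R$,
\begin{multline*}
\E\Big[\Big(1+s(w_1)^2+\frac{2-\beta}\beta s'(w_1)\Big)\prod_{l=2}^ps(w_l)\\
+\frac2\beta\sum_{l=2}^p\partial_{w_l}\frac{s(w_1)-s(w_l)}{w_1-w_l}\prod_{l'\ne1,l}s(w_{l'})\Big]=0.
\end{multline*}
Then the poles of $s$ form the $\mathrm{Sine}_\beta$ process of intensity $1/\pi$.
\end{theorem}

For \eqref{loophard} we prove uniqueness directly. We first derive the conditional laws of the smallest points, in the spirit of the DLR equations of \cite{DHLM}.

\begin{lemma}\label{unique}
Let $\beta>0$ and $\alpha\ge0$. Let $0\le y_1\le y_2\le\dots$ be random, with $y_l/l^2\to\pi^2/4$ almost surely and with all moments of $R(1)$ finite. Suppose that the expectation in \eqref{loophard} is zero for all $t>0$ and all admissible functions $F$ of values of $R$. Then the law of $(y_l)$ is determined by $\alpha$ and $\beta$.
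\end{lemma}

\begin{proof}
\emph{Test functions.} Use the coordinate $\omega=1/(1+y)\in[0,1]$. Differentiation in $t$ at $t=1$ shows that the $C^1$-closed span of the functions $y/(y+t)$ contains all $(1-\omega)\omega^k$. Likewise, that of the functions $1/(y+t)$ contains all $\omega^{k+1}$. If $h$ vanishes at $y=0$ and $f$ vanishes at $y=\infty$, then, with $C^1$ norms in $\omega$,
\[
|\mathcal T(h)|\le C\|h\|\,(1+R(1))^2,\qquad\sum_i\big(|f(y_i)|+|f'(y_i)|\big)\le C\|f\|\,R(1).
\]
So the identity extends to all $h\in C_c^\infty[0,\infty)$ with $h(0)=0$, and to admissible functions $F$ of finitely many statistics $\sum_if(y_i)$ with $f\in C_c^\infty[0,\infty)$.

\emph{The points are positive and distinct.} Take $F=1$ and $h(y)=\delta\psi(y/\delta)$, where $\psi\in C_c^\infty$, $\psi(0)=0$ and $\psi'(0)=1$. Let $\delta\to0$. By dominated convergence, the number $n_0$ of points at the origin satisfies $\E[\frac{\alpha+1}2n_0+\beta\binom{n_0}2]=0$. So $n_0=0$.

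Next let $0\le\chi\in C_c^\infty(0,\infty)$. The vector field with components
\[
\chi(y_i)\sum_l\chi(y_l)\,\theta^{-1}\sin\theta(y_i-y_l)
\]
is a difference of two fields of the form $h(y_i)F$. The corresponding integrand in \eqref{loophard} is bounded by $C(1+R(1))^3$, uniformly in $\theta\ge1$. Average it over $\theta\in[T,2T]$ and let $T\to\infty$. Only coinciding points contribute to the limit, which is at least $\sum_{i\ne l}\chi(y_i)^2\mathbf 1_{\{y_i=y_l\}}$. Its expectation is zero, so the points are distinct.

\emph{Conditional laws.} Fix $u>0$, and let $h$ be supported in $[0,u']$ with $u'<u$. Bounded admissible functions of statistics with $f$ constant on $[0,u']$ are annihilated by $\sum h(y_i)\partial_i$, so they can be inserted as factors. Hence the identity holds conditionally on the points in $[u,\infty)$ and on the number $K$ of points in $[0,u)$. By separability, this is almost surely true for all test functions at once.

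Every smooth function supported in a small box in $\{0<y_1<\dots<y_K<u\}$ is an admissible function of statistics. Indeed, take $K$ bump functions $f_i$ with disjoint supports, and recover $y_i$ as $\sum_ly_lf_i(y_l)/\sum_lf_i(y_l)$. Choose $h$ equal to one on the $i$th side of the box and to zero on the others. The identity then says that the conditional law, divided by
\begin{equation}\label{gibbs}
\prod_{i\le K}y_i^{(\alpha-1)/2}\prod_{i<l\le K}(y_l-y_i)_+^\beta\prod_{i\le K<l}(1-y_i/y_l)_+^\beta,
\end{equation}
has vanishing distributional derivative in $y_i$. Thus it is proportional to \eqref{gibbs}. Letting $u$ increase to $y_{K+1}$ through the rationals, we conclude that for each $K$ the law of $(y_1,\dots,y_K)$ given $(y_l)_{l>K}$ has a density proportional to \eqref{gibbs}.

\emph{Monotonicity.} Let $f_1,f_2$ be two of these densities, with the points $(y_l)_{l>K}$ of $f_1$ termwise below those of $f_2$. The function $(u,v)\mapsto(v-u)_+$ is log-supermodular. Hence
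\[
f_1(y)f_2(y')\le f_1(y\wedge y')f_2(y\vee y').
\]
By the Holley--Preston inequality (see \cite{KR}), this implies that $f_2$ stochastically dominates $f_1$. Moreover, the family \eqref{gibbs} is covariant under dilations.

Now let $y,y'$ be independent sequences as in the lemma, and let $\delta>0$. With probability tending to one as $K\to\infty$, we have $y_l\le(1+\delta)y_l'$ for all $l>K$. Therefore $\E g(y)\le\E g((1+\delta)y')$ for every bounded continuous increasing function $g$ of finitely many coordinates. Let $\delta\to0$, and exchange $y$ and $y'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
As in \cite{BMP,BH}, moment bounds follow from the loop equations. In \eqref{loopsine} take $w=i$ and $F=s^{p-2}\bar s^{\,p}$, where $s=s_j(i)$ and $p\ge2$. Since $\sum_i|x_i-w|^{-2}\le|s|$, we get $\E|s|^{2p}\le C(1+\E|s|^{2p-1})$. So all moments of $s$ are bounded.

In \eqref{loophard} we have $\mathcal T(h)=\frac\beta2R^2+O(R/\sqrt t)$ and $|\sum_ih(y_i)\partial_iR|\le R/t$, where $R=R(t)$. Thus for polynomials $f$ and $t\ge1$,
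\[
\big|\E(R^2-1)f(R)\big|\le Ct^{-1/2}\,\E\big[R\,(|f(R)|+|f'(R)|)\big]+o(1).
\]
Taking first $f(R)=R^p$ and then $f(R)=R-1$ gives
\begin{equation}\label{lln}
\limsup_{n}\E R(t)^p\le C_p,\qquad\limsup_n\E(R(t)-1)^2\le Ct^{-1/2}.
\end{equation}

A Nevanlinna function satisfies $|s(w)|\le C|s(i)|$ on each compact subset of the upper half plane. So the selected functions $s_j$ are jointly tight for locally uniform convergence, with bounded moments. Pass to a subsequential limit. The associated configurations then converge vaguely as well.

In the first seven classes the limit has the form $R(t)=c\sqrt t+\sum_i\sqrt t/(y_i+t)$ with $c\ge0$. By \eqref{lln} and the Borel--Cantelli lemma, $R(t)\to1$ almost surely along geometric sequences. Since $\sqrt tR(t)$ is increasing, this holds for $t\to\infty$. Hence $c=0$, and Karamata's Tauberian theorem gives $y_l/l^2\to\pi^2/4$. The integrands in \eqref{loopsine} and \eqref{loophard} are continuous functions of the $s_l$ and are uniformly integrable. So in the limit both expectations are zero.

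Fix $j$. Let $\Theta$ be a positive bounded admissible function of the other selected blocks, with $\E\Theta=1$. As $\partial_i\Theta=0$, the equations for block $j$ also hold under the measure $\Theta\,d\mathbb P$. By Theorem \ref{bh} or Lemma \ref{unique}, the law of the limiting configuration of block $j$ under this measure depends only on its class and parity. In particular it does not depend on $\Theta$. So each limiting configuration is independent of all the others together. The same argument applies to $H^0$, which identifies the laws as the limit processes of the classes.
\end{proof}

\section{Consequences and optimality}\label{consequences}

\begin{proof}[Proof of Corollary \ref{corollary}]
(a) The number of blocks is bounded, so along subsequences we may fix their classes and parities. None of the limit processes has a point at the origin. Hence, with probability tending to one, the only zero singular values are the forced ones.

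For (b) and (c) it suffices to show that $\cA=\R I$ and that a gap condition holds. Then there is a single block, of class BDI, and \eqref{edelman} follows from Theorem \ref{main} and the Gaussian case \cite{Ed}.

(b) Let $H'$ be $\sqrt{r/D}$ times the part of $H$ on the edges of the graph. By independence,
\[
\E\|HM-MH\|^2_\HS\ge\frac Dr\,\E\|H'M-MH'\|^2_\HS.
\]
The covariance map of $H'$ acts on diagonal matrices as the adjacency matrix divided by $D$. On matrices with zero diagonal it has norm at most $1/D$. By \eqref{dirichlet}, $\cA=\R I$ and $\gamma_n\ge c'D/r$. So (G2) holds with $\tau/2$ in place of $\tau$.

(c) We claim that
\begin{equation}\label{trace}
\operatorname{Var}\tr T_m(\W_n-2)=m\Tr\cS^{2m}+o(1),\qquad m\ge2.
\end{equation}
There are $O(\Delta_nn^{2m-1})$ sequences $P$ that visit some class twice. For each of them and each $g$, at most $\Delta_n^{2m}$ sequences $P'$ contribute. So in Theorem \ref{fls} we may drop the condition that the classes be distinct. On the other hand,
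\[
\Tr\cS^{2m}=\sum_{x,y\in[N]^{2m}}\prod_{l=1}^{2m}\E\big(H_{x_lx_{l+1}}H_{y_ly_{l+1}}\big),
\]
with cyclic indices. Let $S_+$ be the part of this sum in which $x_1$ and $y_1$ are both rows of $X$, and $S_-$ the part in which $x_1$ is a row and $y_1$ a column. By a cyclic shift, the trace is $2S_++2S_-$. Regard the $P_l$ as the sides of a $2m$-gon whose vertices are alternately rows and columns. Then $2m$ elements of $D_{4m}$ preserve the two kinds of vertices and contribute $S_+$ each. The other $2m$ contribute $S_-$ each. This proves \eqref{trace}.

Let $\lambda_2$ be the second largest eigenvalue of $\cS$, counted with multiplicity. Since the spectrum is symmetric, $\Tr\cS^{2m}\ge2+2\lambda_2^{2m}$. So the hypothesis gives $\limsup\lambda_2<1$, which means that $\cA=\R I$ and (G1) holds.
\end{proof}

For symmetric sign matrices, $\cS$ has the eigenvalues $\pm1$ twice each, and all other eigenvalues are $O(1/n)$. So \eqref{trace} tends to $4m$. The class is AI, and the limiting probability of $n^2\lambda_{\min}(\W_n)\le x^2$ is at most $2x/\pi$. This contradicts \eqref{edelman} for small $x$.

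\begin{proof}[Proof of Proposition \ref{sharp}]
Let $n$ be odd. Start from an antisymmetric sign matrix, and replace the entries $(1,2),\dots,(1,k+1)$ by new independent signs, where $k=\lfloor n^{1-\tau}\rfloor$. This is a Latin array with $r=n-1$.

Before the replacement, the eigenvalue $1$ of $\cS$ has the eigenvectors $I$ and $\mathsf J=\left(\begin{smallmatrix}0&-I\\I&0\end{smallmatrix}\right)$, and all other eigenvalues are at most $1/r$. The replacement changes $\cS$ by $O(\sqrt k/n)$ in norm. So afterwards $1-\cS$ has exactly one eigenvalue $\gamma$ below $1/2$ on $I^\perp$. A direct computation gives
\[
\mu_1:=\big\langle\mathsf J^t(1-\cS)[\mathsf J]\big\rangle=\frac{2k}{nr},\qquad
\mu_2:=\|(1-\cS)[\mathsf J]\|_\hs^2=\frac{k^2+k}{nr^2}.
\]
Clearly $\gamma\le\mu_1$. Since $(1-\cS-\gamma)(1/2-\cS)\ge0$ on $I^\perp$, also $\gamma\ge\mu_1-2\mu_2$. Hence $\cA=\R I$ and $\gamma_n=\gamma\sim2k/n^2$.

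Now make the $k$ replacements one at a time. Let $F$ be a smooth compactly supported function of finitely many values of $\langle G(w/n)\rangle$. All intermediate matrices are Latin arrays, so Lemma \ref{micro}, which needs no gap, applies to them uniformly. At each step, expand $F$ in the two entries concerned. The first order terms have mean zero, so $\E F$ changes by $\prec N^{-1}$. The total change is $\prec n^{-\tau}$. Thus the singular values of $nX$ have the same limit in distribution as for the antisymmetric matrix. That limit exists by Theorem \ref{main}, and it contains the forced point at the origin.
\end{proof}

\appendix
\section{A flow estimate for Latin arrays}

We prove the bound $w(L_B)\prec1$ of Lemma \ref{weights} for Latin arrays. Since $|B|_1\prec N$, it follows from the next statement, in which no gap is assumed.

\begin{prop}
Let $\Y_n$ be a Latin array, let $0<\rho<1$, and let $\rho^{-2}f+\cS[f]=B$ with real matrices $f$ and $B$. Then
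\[
\sum_c\sum_{u,v}\|\{Z_c,f\}_{uv}\|_{L^2}\prec r^{1/2}|B|_1.
\]
\end{prop}

\begin{proof}
Regard matrices as functions on $[N]^2$. Then $\cS$ has the symmetric kernel $\cS(x,y)=\E H_{ab}H_{a'b'}$, where $x=(a,a')$ and $y=(b,b')$. Each row of $H$ has $r$ entries that do not vanish identically, and they lie in distinct classes. So each $x$ has at most $r$ partners $y$ with $\cS(x,y)\ne0$, and $|\cS(x,y)|\le1/r$.

Call $x,y$ \emph{linked} if $|\cS(x,y)|=1/r$, and let $\epsilon_{xy}$ be the sign of $\cS(x,y)$. Define $\kappa(x)$ by the condition that $x$ has $r(1-\kappa(x))$ links. Then $\sum_y|\cS(x,y)|\le1-\delta_n\kappa(x)$. Summing $\rho^{-2}|f|\le|B|+|\cS[f]|$ over $x$ gives
\begin{equation}\label{killing}
(\rho^{-2}-1)|f|_1+\delta_n\sum_x\kappa(x)|f(x)|\le|B|_1.
\end{equation}
Let $\cS'$ be the restriction of the kernel to linked pairs. By \eqref{killing}, $|f+\cS'[f]|_1\prec|B|_1$.

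We have $\{Z_c,f\}_{uv}=H_{ub}f(b,v)+f(u,b')H_{b'v}$, where $(u,b)$ and $(b',v)$ belong to $c$, and a term is absent if there is no such position. If $x=(b,v)$ and $y=(u,b')$ are linked, the $L^2$ norm of this entry is $r^{-1/2}|f(x)+\epsilon_{xy}f(y)|$. All other entries together contribute at most $2r^{1/2}\sum\kappa|f|\prec r^{1/2}|B|_1$. It remains to show that
\begin{equation}\label{variation}
\sum_{x,y\text{ linked}}|f(x)+\epsilon_{xy}f(y)|\prec r|B|_1.
\end{equation}

By \eqref{killing}, setting $f$ to zero where $\kappa\ge1/2$ changes $f$ by $\prec|B|_1$ in $\ell^1$. This affects neither \eqref{variation} nor the bound on $f+\cS'[f]$. There are $\prec N^2$ links in all, so $f$ is now supported on $\prec r$ points.

Form a graph with vertices $(x,\pm1)$, in which $(x,s)$ is joined to $(y,-s\epsilon_{xy})$ whenever $x,y$ are linked. Put $F(x,s)=sf(x)$. Raise the degree of each of these vertices to $r$ by attaching new leaves, on which $F=0$. Call $|F(v)-F(v')|$ the \emph{length} of the edge $vv'$. Then \eqref{variation} follows if the total length is $\prec r|B|_1$. The function
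\[
g(v)=\sum_{v'\sim v}\big(F(v)-F(v')\big)
\]
satisfies $|g|_1\prec r|B|_1$, by \eqref{killing} and the bound on $f+\cS'[f]$.

Choose $\prec1$ thresholds in $\R$, including $0$, such that each of the complementary open intervals contains the values of at most $r/4$ vertices. Call an edge \emph{cut} if the closed interval between its two values contains a threshold. For a threshold $t$, the sums of $g$ over $\{F>t\}$ and over $\{F\ge t\}$ are the total lengths of the edges leaving these sets. Hence the cut edges have total length $\prec|g|_1$.

Finally, let $v$ be an endpoint of an edge that is not cut. Then $F(v)$ is not a threshold, so $v$ has degree $r$. By symmetry we may suppose that at least $r/2$ of its edges lead upwards, that is, to values $\ge F(v)$. At most $r/4$ of these are not cut, and each of them is shorter than each upward edge that is cut. So the upward edges at $v$ have at most twice the total length of the cut edges at $v$. The total lengths of the upward and the downward edges at $v$ differ by $|g(v)|$. Thus the total length at $v$ is at most $|g(v)|$ plus four times the length of the cut edges at $v$. Summing over $v$ proves \eqref{variation}.
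\end{proof}

\end{document}
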